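# Near-Minimax One-Step Generation on Noisy Surfaces, Jointly in Sample Size, Ambient Dimension and Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step flow-based models avoid the curse of dimensionality on data of the form $g(U)+\sigma Z$, where $g:[0,1]^d\to\mathbb R^D$ is a Hölder map and $Z$ is Gaussian. The known guarantee is exponential in $\sigma^{-4}$, contains an unspecified power of $D$, and has no matching lower bound. We determine the minimax $1$-Wasserstein risk of this model, up to powers of $\log n$, as an explicit function of $n$, $D$ and $\sigma$. The result holds for every smoothness and intrinsic dimension, for $n^\kappa\le D\le n$ with any fixed $\kappa>0$, and for a known noise level that is either at most $(\log n)^{-2}$, zero included, or between a positive constant and one. The rate is attained by self-distillation with a reweighted flow matching term over a finite class of attention-based generators. For smoothness above one and very small noise, this term also uses random projections of the data. At constant noise the same rate is minimax in the $2$-Wasserstein distance and passes through infinitely many phases, so no estimator combines the rate $n^{-1/2}$ with a polynomial dependence on $D$. We make no claim of computational efficiency.

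## 1 Introduction

A flow-based model produces a sample by integrating a learned velocity field [Lipman et al., 2023]. Consistency models and flow maps learn the result of the integration, so one evaluation suffices [Song et al., 2023; Boffi et al., 2025]. Yakovlev [2026] analyzed one such method, self-distillation, for observations

$$Y_i=g^*(U_i)+\sigma Z_i,\qquad U_i\sim\mathrm{Un}([0,1]^d),\quad Z_i\sim\mathcal N(0,I_D),\quad 1\le i\le n,\tag{1}$$

with a $\beta$-Hölder map $g^*$. Up to logarithms, the resulting $2$-Wasserstein bound is

$$D^{\mathcal O(1)}\exp\{\mathcal O(\sigma^{-4})\}\,n^{-\beta/(5\beta+2d)}.$$

That paper leaves open both optimality and the noiseless case. It singles out a good simultaneous dependence on $n$, $D$ and $\sigma$ as a fundamental challenge.

To our knowledge, even the benchmark for this challenge was unknown. For $\sigma=0$, fixed $D$ and sufficiently smooth $g^*$, the optimal $1$-Wasserstein rate is $n^{-\beta/(2\beta+d-2)}\vee n^{-1/2}$ [Chae, 2022; Stéphanovitch et al., 2024]. For fixed $\sigma>0$, Gaussian mixtures can be estimated in Hellinger distance at the rate $n^{-1/2}(\log n)^{\mathcal O(D)}$ [Saha and Guntuboyina, 2020]. Neither statement is informative when $D$ is a power of $n$. We therefore ask:

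> *What is the best possible accuracy in model (1) as a function of $n$, $D$ and $\sigma$ together, and can a one-step generator reach it?*

**Contributions.** We answer both questions up to powers of $\log n$. We assume that $n^\kappa\le D\le n$, and that $\sigma$ is known and lies in $[0,(\log n)^{-2}]$ or in $[\sigma_{\min},1]$ for a fixed $\sigma_{\min}>0$.

1. We find the minimax $1$-Wasserstein risk (Theorem 3.9). No injectivity, reach or density lower bound is assumed.
2. We show that a self-distilled one-step generator attains it. The flow matching term is reweighted in time and minimized over a finite class. If $\beta>1$ and $\sigma$ is below an explicit threshold, it is also averaged over random projections.
3. At constant noise we obtain the same rate in the $2$-Wasserstein distance. It is at most $(D/n)^{1/4}$ for all $\beta$ and $d$, whereas the exponent $\beta/(5\beta+2d)$ is always below $1/5$. The exponent of $n$ can be brought arbitrarily close to $1/2$, but only at the price of an unbounded power of $D$ (Remark 3.10).

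Three arguments drive the proofs. The first counts the degrees of freedom of $g^*$ that remain visible through the noise. The second uses hypercontractivity to show that, at every time of the flow, the complexity of the model class is charged at the level $\sigma^2$ of the data noise. The third converts errors along the flow into a Wasserstein error with neither a Grönwall factor nor a factor $\sqrt D$.

**Notation.** Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$, depend only on $\beta,d,\kappa,\sigma_{\min}$. We write $x\lessapprox y$ for $x\lesssim y\log^Cn$, and $x\approx y$ if also $y\lessapprox x$. We put $\rho=\beta/d$ and $\gamma_s=\mathcal N(0,s^2I)$. The law of $g(U)$ is $\mu_g$, and $\mathcal B(0,C)$ is a Euclidean ball. Vectors carry the Euclidean norm and tensors the Frobenius norm.

### 1.1 Other Related Works

**Statistical theory of diffusion and flow-based models.** Yakovlev and Puchkin [2025] bounded the score error in model (1) with a polynomial dependence on $D$ and raised the question of minimax rates. Chae et al. [2023] studied sieve maximum likelihood in this model with $D$ fixed. For noiseless data on regular manifolds, Azangulov et al. [2024] and Fu et al. [2026] give upper bounds with explicit dependence on $D$. Tian and Shen [2026] train a low-dimensional generator through the score of its Gaussian smoothing at one noise level. Our candidates have a similar form, and we use all levels.

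**High-dimensional Gaussian mixtures.** Doss et al. [2023] used moment tensors to obtain the Hellinger rate $\sqrt{D/n}$ for boundedly many components. We rely on the same link between moments and divergences. The upper bound $(D/n)^{1/4}$ needs no smoothness and goes back in essence to Li and Barron [1999]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries and notations

**Distances.** We use the Hellinger distance $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. By the Cauchy–Schwarz inequality,

$$|\mathbb E_pF-\mathbb E_qF|\le\mathsf h(p,q)\,(2\mathbb E_pF^2+2\mathbb E_qF^2)^{1/2}.\tag{2}$$

**Stochastic interpolants.** Let $X_t=(1-t)X_0+tX_1$, with $X_0\sim\gamma_1$ independent of $X_1\sim\nu*\gamma_\sigma$. Put $\tilde\alpha_t^2=(1-t)^2+t^2\sigma^2$. The velocity $b_\nu(y,t)=\mathbb E[\dot X_t\mid X_t=y]$ equals

$$b_\nu(y,t)=\frac{t\sigma^2-(1-t)}{\tilde\alpha_t^2}\,y+\frac{1-t}{\tilde\alpha_t^2}\cdot\frac{\int z\,e^{-\|y-tz\|^2/2\tilde\alpha_t^2}\,\nu(\mathrm dz)}{\int e^{-\|y-tz\|^2/2\tilde\alpha_t^2}\,\nu(\mathrm dz)}.\tag{3}$$

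For finitely supported $\nu$, the last ratio is a softmax attention layer whose keys and values are the atoms of $\nu$. For $\tau>0$, consider the weighted flow matching loss

$$\ell_\tau(\nu,y)=\int_0^{1/(1+\tau)}\frac t{1-t}\,\mathbb E\big[\|b_\nu(X_t,t)-\dot X_t\|^2\mid X_1=y\big]\,\mathrm dt.$$

The following identity is known [Verdú, 2010]. Kingma and Gao [2023] use it to interpret weighted diffusion losses.

**Proposition 2.1.** *For compactly supported $\nu$, we have $\ell_\tau(\nu,y)=\mathrm{KL}(\mathcal N(y,\tau^2I)\,\|\,\nu*\gamma_\sigma*\gamma_\tau)$.*

**Self-distillation.** We stop the flow at $T=n/(n+1)$. As in Boffi et al. [2025] and Yakovlev [2026], a flow map $\Psi^\nu$ paired with the velocity $b_\nu$ pays the consistency penalty

$$R(\nu)=\int_0^T\mathbb E\|\partial_t\Psi^\nu_{0,t}(X_0)-b_\nu(\Psi^\nu_{0,t}(X_0),t)\|^2\,\mathrm dt.$$

**Smoothness classes.** Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A map $g:[0,1]^d\to\mathbb R^D$ lies in $\mathcal H^\beta(H)$ if each coordinate has partial derivatives of orders $0,\dots,\lfloor\beta\rfloor$ bounded by $H$, and those of top order are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $H$ for the norm $\|\cdot\|_\infty$.

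## 3 Results

We first fix the model and define the rate. We then construct the generators, analyze their training, and compare the outcome with a lower bound. All proofs are in the appendices.

### 3.1 Assumptions

**Assumption 3.1** (relaxed manifold assumption, Yakovlev and Puchkin [2025]). *The data follow (1), all $U_i$ and $Z_i$ are independent, and $g^*$ belongs to*

$$\mathcal G=\{g\in\mathcal H^\beta(H):\|g\|_{L^\infty}\le1\}.$$

The target is $\mathsf p^*=\mu_{g^*}*\gamma_\sigma$. We put $L=H\sqrt D$, the Hölder constant in the Euclidean norm.

**Assumption 3.2.** *Fix $\kappa,\sigma_{\min}\in(0,1]$. The sample size exceeds a constant, $n^\kappa\le D\le n$, and $1\le L\le n$. The parameters $\beta,d,H,\sigma$ are known, and one of the following holds:*

$$\text{(S)}\quad0\le\sigma\le(\log n)^{-2},\qquad\qquad\text{(C)}\quad\sigma_{\min}\le\sigma\le1.$$

Two functions describe the geometry of $\mathcal G$:

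$$a(m)=1\wedge Lm^{-\rho},\qquad K(s)=L^{d/\beta}s^{-d/(\beta\wedge1)}.$$

The first is the error of piecewise polynomial approximation on $m$ cubes. The second is the number of cubes needed to make the oscillation of $g$ on each of them of order $s$. We write $\bar M=K(1/n)$, so that $\bar M\le n^C$ and $a(\bar M)\le1/n$.

**Definition 3.3** (the rate). Put $(K,\varsigma)=(K(\sigma),\sigma)$ under (S), with $K(0)=\infty$, and $(K,\varsigma)=(1,1)$ under (C). For $M\ge1$, let

$$B(M)=\begin{cases}a(M),&M<K,\\[4pt]a(M)\sqrt{\dfrac KM}\displaystyle\prod_{j\ge0:\ MD^{-j}\ge K}\frac{a(MD^{-j})}{\varsigma},&M\ge K.\end{cases}$$

Define

$$r_{\rm loc}=\inf_{M\ge1}\Big\{B(M)\vee\varsigma\sqrt{\frac{MD}n}\Big\},\qquad r_{\rm mass}=\sup_{\sigma\le s\le1,\ s>0}\Big\{s\sqrt{\frac{K(s)}n}\wedge s^{\beta\vee1}\Big\}.$$

The rate is $r=r_{\rm loc}+r_{\rm mass}$ under (S), and $r=r_{\rm loc}$ under (C).

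The term $r_{\rm loc}$ is the cost of locating the surface, and $r_{\rm mass}$ is the cost of distributing mass along it. The product in $B$ expresses that a detail smaller than the noise is visible only through its correlation with coarser details, each of which can label at most $D$ finer ones. Note that $B\le a$, that $B$ is non-increasing, and that $r\ge n^{-1/2}$.

### 3.2 Flow map approximation

Let $C_0$ be a sufficiently large constant depending on $\beta$ and $d$.

**Definition 3.4** (generators). Let $\nu$ be finitely supported in $\mathcal B(0,2C_0)$. We define $\Psi^\nu_{0,t}(y)$ as the piecewise linear Euler approximation, with $N$ equal steps on $[0,T]$, of the trajectory of $b_\nu$ started at $y$.

Thus $\Psi^\nu_{0,T}$ is a residual network with one shared attention layer. As in Yakovlev [2026], its depth is polynomial in $n$. Put $s_0^2=\sigma^2+n^{-2}$.

**Proposition 3.5.** *Under Assumption 3.2, there is $N=n^{\mathcal O(1)}$ such that every such $\nu$ satisfies*

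$$R(\nu)\le1/n,\qquad W_2\big(\mathrm{Law}(\Psi^\nu_{0,T}(X_0)),\,\nu*\gamma_{s_0}\big)\lesssim n^{-1/2}.$$

We fix this $N$. The next theorem shows that about $MD$ bits describe the marginals of the whole flow to accuracy $B(M)$.

**Theorem 3.6** (approximation). *Let Assumption 3.2 hold and $1\le M\le\bar M$. There is a family $\mathcal Q_M$ of distributions, each with $n^{\mathcal O(1)}$ atoms in $\mathcal B(0,2C_0)$, such that $\log|\mathcal Q_M|\lesssim MD\log^{d+1}n$ and every $g\in\mathcal G$ has a $\nu\in\mathcal Q_M$ with*

$$s^2\,\mathrm{KL}(\mu_g*\gamma_s\,\|\,\nu*\gamma_s)\lesssim B(M)^2+n^{-2}\qquad\text{for all }s\ge\sigma,\ s>0.$$

By Proposition 2.1, these divergences are excess flow matching risks. Approximating $g$ itself would give only $a(M)$ in place of $B(M)$.

### 3.3 Flow map estimation

We combine the losses $\ell_\tau$ over logarithmically many levels.

**Definition 3.7** (schedules). A level is a pair $(k_j,\tau_j)$ of a dimension and an added noise. Put

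$$s_j^2=\sigma^2+\tau_j^2,\qquad w_j=s_j\sqrt{D/k_j}.$$

We start from $(k_0,\tau_0)=(D,1/n)$ and stop at the first index $I$ with $w_I\ge1$.

- The *plain* schedule doubles $\tau_j$ at each step and keeps $k_j=D$.
- The *sliced* schedule first replaces $k_j$ by $\lceil k_j/2\rceil\vee\lceil\log^2n\rceil$ until it reaches $\lceil\log^2n\rceil$, and then doubles $\tau_j$.

We use the sliced schedule only when (S) holds, $\beta>1$ and

$$\sigma<s_*:=(L^{d/\beta}/n)^{1/(2\beta+d-2)}.$$

In both cases $I\lesssim\log n$, $w_j\le w_{j+1}\le2w_j$ and $w_I\le2$. Let $\Pi_j$ consist of the first $k_j$ rows of a Haar orthogonal matrix $O$. The estimator is

$$\widehat\nu\in\operatorname*{argmin}_{\nu\in\mathcal Q_M}\Big\{\frac1n\sum_{i=1}^n\sum_{j=0}^Iw_j^2\,\mathbb E_O\,\ell_{\tau_j}(\Pi_j\nu,\Pi_jY_i)+R(\nu)\Big\},\tag{4}$$

where $\Pi_j\nu$ is the image of $\nu$. For the plain schedule the rotation has no effect, and (4) is the self-distillation objective with a time weight in its flow matching term. Define

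$$\mathsf h_j^2(\mu,\nu)=\mathbb E_O\,\mathsf h^2(\Pi_j\mu*\gamma_{s_j},\Pi_j\nu*\gamma_{s_j}).$$

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold. For the deterministic $M$ specified in Appendix C,*

$$\mathbb E\sum_{j=0}^Iw_j^2\,\mathsf h_j^2(\mu_{g^*},\widehat\nu)\lessapprox r^2.$$

A standard oracle inequality charges a plain level $s_j^2\log|\mathcal Q_M|/n$, which is too much when $s_j\gg\sigma$. Lemma C.1 replaces $s_j^2$ by $\sigma^2$, at the cost of a term that does not depend on the class.

### 3.4 Distribution estimation

Let $\widehat{\mathsf p}=\mathrm{Law}(\Psi^{\widehat\nu}_{0,T}(X_0))$ be the law produced by the trained generator.

**Theorem 3.9** (minimax rate). *Under Assumptions 3.1 and 3.2,*

$$r\ \lessapprox\ \inf_{\tilde{\mathsf p}}\sup_{g^*\in\mathcal G}\mathbb E\,W_1(\tilde{\mathsf p},\mathsf p^*)\ \le\ \sup_{g^*\in\mathcal G}\mathbb E\,W_1(\widehat{\mathsf p},\mathsf p^*)\ \lessapprox\ r,$$

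*where the infimum runs over all estimators. Under (C), the same holds with $W_2$ in place of $W_1$.*

We evaluate $r$ in two cases. Put $\delta_k=1/(4+4k\rho)$.

**Remark 3.10** (constant noise). Assume (C) and $H=1$. For $k\ge2$, let

$$A_k=\tfrac12+\delta_k(k-1)(1+(k-2)\rho),\qquad\Gamma_k=\rho^{-1}+2k-3+(k-2)(k+1)\rho.$$

Then

$$r=\begin{cases}(D/n)^{1/4},&D\le n\le D^{\Gamma_2},\\D^{A_k}\,n^{-1/2+\delta_k},&D^{\Gamma_k}\le n\le D^{\Gamma_{k+1}}.\end{cases}$$

To see this, write $M=xD^{1/(2\rho)}$. We have $B(M)=M^{-1/2}$ for $x\le1$, and $B(M)=M^{-1/2}x^{-k\rho}D^{\rho(k-1)(k-2)/2}$ for $D^{k-2}\le x\le D^{k-1}$. It remains to solve $B(M)^2=MD/n$.

In particular, smoothness brings no gain until $n$ exceeds $D^{1+d/\beta}$. Since $A_k\to\infty$, no estimator has risk $\lessapprox D^An^{-1/2}$ with one exponent $A$ for all polynomial scalings of $D$. The trade-off is $A_k\delta_k\to d/(16\beta)$.

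**Remark 3.11** (small noise). Assume (S), $\beta=1$, $L=1$ and $d\ge3$. A similar computation gives

$$r\asymp\begin{cases}n^{-1/d},&\sigma\le n^{-1/d}D^{-1/2},\\[2pt](\sigma^2D/n)^{1/(d+2)},&n^{-1/d}D^{-1/2}\le\sigma\le(D/n)^{1/d},\\[2pt]\sigma\min\limits_{k\ge2}\big(\frac D{n\sigma^d}\big)^{1/2-\delta_k}D^{\delta_k(k-1)(k-2)/d},&\sigma\ge(D/n)^{1/d}.\end{cases}$$

So the risk does not blow up as $\sigma\to0$. It is free of $D$ at very small noise, rises to $(D/n)^{1/d}$, and then decreases.

## 4 Conclusion

Under Assumption 3.2, we identified the minimax Wasserstein risk of the relaxed manifold model up to logarithms, and showed that a self-distilled one-step generator attains it. Several questions remain. We do not treat unknown $\sigma$, noise levels that tend to zero more slowly than $(\log n)^{-2}$, or the $2$-Wasserstein distance at small noise. We do not know whether the random projections can be dropped. Finally, the class $\mathcal Q_M$ is exponentially large, and it is open which phases of the rate can be reached in polynomial time.

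## References

- I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. Preprint, 2024.
- A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model: learning flow maps via self-distillation. *NeurIPS*, 2025.
- M. Chae. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890, 2022.
- M. Chae, D. Kim, Y. Kim, L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 2023.
- H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
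- N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.
- Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- D. Kingma, R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS*, 2023.
- G. Li, Y. Wei, Y. Chen, Y. Chi. Towards non-asymptotic convergence for diffusion-based generative models. *ICLR*, 2024.
- J. Li, A. Barron. Mixture density estimation. *NeurIPS*, 1999.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
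- K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 2020.
- Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. *ICML*, 2023.
- A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*, 2024.
- X. Tian, X. Shen. Manifold-aligned generative transport. arXiv:2602.19600, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
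- K. Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447, 2026.
- K. Yakovlev, N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. *COLT*, 2025.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Proofs of supporting propositions

### A.1 Proof of Proposition 2.1

Put $x=(1-t)/t$, and let $m_x(v)$ be the posterior mean of $X_1\sim\nu*\gamma_\sigma$ given $X_1+xX_0=v$. Given $X_1=y$, we have $b_\nu(X_t,t)-\dot X_t=(m_x(y+xX_0)-y)/(1-t)$. Hence

$$\ell_\tau(\nu,y)=\int_\tau^\infty x^{-3}\,\mathbb E\|m_x(y+xX_0)-y\|^2\,\mathrm dx.$$

The scores of $\mathcal N(y,x^2I)$ and $\nu*\gamma_\sigma*\gamma_x$ differ by $(y-m_x)/x^2$. Both densities solve $\partial_xq=x\Delta q$. Integration by parts shows that the integrand is minus the $x$-derivative of their KL divergence. By convexity, this divergence is at most $\mathbb E\|X_1-y\|^2/(2x^2)$, so it vanishes as $x\to\infty$. ∎

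### A.2 Proof of Proposition 3.5

We track densities, in the spirit of Li et al. [2024]. Let $q_t$ be the density of $X_t$, and write $b=b_\nu$ and $h=T/N$.

On $[0,T]$ we have $\tilde\alpha_t\ge1/(n+1)$. The function $\log q_t$ is the sum of a Gaussian log-density and the logarithm of an exponential integral over the bounded support of $\nu$. Differentiating gives $\|\nabla b\|\le n^C$. It also bounds $b$, $\partial_tb$, and the first two derivatives of $\log q_t(y)$ in $(t,y)$ by $n^C(1+\|y\|)^2$.

The coefficient of $y$ in (3) lies in $[-n-1,2]$, and the second term has norm $\lesssim n$. For small $h$, all Euler iterates therefore have norm $\lesssim\|X_0\|+n$. It follows that $R(\nu)\le n^Ch^2$.

For $h\|\nabla b\|\le1/2$, the map $E(y)=y+hb(y,t)$ is a diffeomorphism. Set

$$\phi(x,y)=\log q_{t+x}(y+xb(y,t))+\log\det(I_D+x\nabla b(y,t))-\log q_t(y).$$

Then $\phi(0,y)=0$, and $\partial_x\phi(0,y)=0$ by the continuity equation. Also $|\partial_x^2\phi|\le n^C(1+\|y\|)^C$ on $[0,h]$. A change of variables gives

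$$\mathrm{TV}(E_\#q_t,q_{t+h})=\int(1-e^{\phi(h,y)})_+\,q_t(y)\,\mathrm dy\le n^Ch^2.$$

Maps do not increase total variation, so the output law is within $n^Ch$ of $q_T$. Both laws have fourth moments at most $n^C$. A maximal coupling thus bounds their squared $W_2$ distance by $n^C\sqrt h$.

Finally, $q_T$ is $\nu*\gamma_{s_0}$ scaled by $T$, so $W_2(q_T,\nu*\gamma_{s_0})\lesssim\sqrt D/n\le n^{-1/2}$. Taking $N$ to be a large power of $n$ finishes the proof. ∎

## B Proof of Theorem 3.6

Piecewise polynomials have degree at most $\lceil\beta\rceil$ and live on regular grids of cubes, unless stated otherwise.

**Geometry of $\mathcal G$.** By Taylor's theorem, each $g\in\mathcal G$ is within $CLl^\beta$ of a polynomial on any cube of side $l$. Moreover, for $0<s\le1$,

$$g\text{ has oscillation}\lesssim s\text{ on every cube of side at most }K(s)^{-1/d}.\tag{5}$$

For $\beta\le1$ this is the Hölder condition. For $\beta>1$, the Taylor polynomial at any point is bounded by a constant on a cube of side $L^{-1/\beta}$ containing that point. Equivalence of norms on polynomials, applied to $\langle e,g\rangle$ for unit vectors $e$, gives $\|\nabla g\|\lesssim L^{1/\beta}$. This proves (5).

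**The case $M<K$.** Take a $1/n$-net, in the supremum norm, of the piecewise polynomials on $\lceil M^{1/d}\rceil^d$ cubes that are bounded by $2C_0$. Its log-cardinality is $\lesssim MD\log n$. Let $\mathcal Q_M$ consist of the uniform distributions on the values of these maps at the centres of a grid of $\lceil\bar M^{1/d}\rceil^d$ cubes.

Approximate $g$ by its Taylor polynomials if $a(M)<1$, and by zero otherwise. By (5), some $\nu\in\mathcal Q_M$ satisfies

$$W_\infty(\mu_g,\nu)\lesssim a(M)+1/n.\tag{6}$$

Convexity of the KL divergence gives the claim.

**A local class.** Let $\mathcal A(\lambda)$ consist of the maps $G:[0,1]^d\to\mathcal B(0,C_0)$ that, for every $q\in\mathbb N$, are uniformly within $C_0\lambda q^{-\beta}$ of a piecewise polynomial on $q^d$ cubes. Put

$$a_\lambda(m)=1\wedge\lambda m^{-\rho},\qquad B_\lambda(m)=\frac{a_\lambda(m)}{\sqrt m}\prod_{j\ge0:\,D^j\le m}a_\lambda(mD^{-j}).$$

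With $\vartheta=3/\sigma_{\min}^2$, define the moment distance

$$\mathsf d^2(\mu,\nu)=\sum_{k\ge1}\frac{\vartheta^k}{k!}\Big\|\int z^{\otimes k}\,\mathrm d(\mu-\nu)\Big\|^2.$$

**Lemma B.1.** *If $\mu,\nu$ are supported in $\mathcal B(0,C_0)$ and $s\ge\sigma_{\min}$, then $s^2\,\mathrm{KL}(\mu*\gamma_s\|\nu*\gamma_s)\lesssim\mathsf d^2(\mu,\nu)$.*

**Lemma B.2.** *Let $\lambda>0$ and $1\le m\le\bar M$. The set $\{\mu_G:G\in\mathcal A(\lambda)\}$ is covered by $\exp(CmD\log^{d+1}n)$ sets of $\mathsf d$-diameter $\lesssim B_\lambda(m)+1/n$.*

**The case $M\ge K$.** Put $\lambda=L/(\varsigma K^\rho)$ and $m=M/K$. Then

$$B(M)=\varsigma B_\lambda(m).\tag{7}$$

Split $[0,1]^d$ into $\lceil K^{1/d}\rceil^d$ cubes. On each cube $Q$, write $g=z_Q+\varsigma G_Q$ in local coordinates, where $z_Q$ belongs to a fixed $\varsigma$-net of the unit ball and is close to a value of $g$ on $Q$. Then $G_Q\in\mathcal A(\lambda)$. Its boundedness follows from (5) under (S) and from $\|g\|_{L^\infty}\le1$ under (C).

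Choose a representative of each set in Lemma B.2. By Lemma F.2, it can be replaced by a distribution with $n^2$ atoms at a cost $\mathcal O(1/n)$ in $\mathsf d$. Let $\mathcal Q_M$ consist of all equal-weight mixtures, over the cubes, of these distributions scaled by $\varsigma$ and shifted by net points.

Since $K\le\bar M$, we have $\varsigma\ge1/n$. Therefore $\log|\mathcal Q_M|\lesssim K(D\log n+mD\log^{d+1}n)$. Convexity, Lemma B.1 at the noise level $s/\varsigma$, and (7) give the stated divergence bound. ∎

### B.1 Proof of Lemma B.1

Rescale by $s$. The density of the first mixture relative to $\gamma_1$ becomes

$$F_\mu(x)=\int e^{\langle x,z\rangle/s-\|z\|^2/2s^2}\,\mu(\mathrm dz).$$

The $k$-th Hermite component of $F_\mu-F_\nu$ has squared norm $s^{-2k}\|\int z^{\otimes k}\mathrm d(\mu-\nu)\|^2/k!$. Lemma F.1 with exponents $2$ and $4$ gives $\|F_\mu-F_\nu\|_{L^4}^2\le s^{-2}\mathsf d^2(\mu,\nu)$.

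Jensen's inequality gives $1/F_\nu(x)\lesssim e^{-\langle x,\bar z\rangle/s}$, where $\bar z$ is the mean of $\nu$. Hence $\|1/F_\nu\|_{L^2}\lesssim1$, and

$$\mathrm{KL}\le\chi^2\le\|F_\mu-F_\nu\|_{L^4}^2\,\|1/F_\nu\|_{L^2}\lesssim s^{-2}\mathsf d^2(\mu,\nu).\qquad∎$$

### B.2 Proof of Lemma B.2

**Power series.** We work with formal power series in $\xi\in\mathbb R^D$ and identify a vector $z$ with $\langle z,\xi\rangle$. Let $|F_k|$ be the norm of the symmetric coefficient tensor of the degree-$k$ part of $F$. This norm is submultiplicative. For the Hilbert norm $\|F\|_*^2=\sum_k\vartheta^kk!\,|F_k|^2$, we have

$$\mathsf d(\mu_G,\mu_{G'})=\Big\|\int e^{G(u)}\mathrm du-\int e^{G'(u)}\mathrm du\Big\|_*.$$

Say that $F$ has size $A$ and rate $x$ if $|F_k|\le Ax^k/k!$ for all $k$. Under multiplication, sizes multiply and rates add. Such a series satisfies

$$\|F\|_*\le Ae^{\vartheta x^2/2},\qquad\|F_{>k}\|_*\le A2^{-k}e^{2\vartheta x^2}.\tag{8}$$

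All rates below are bounded by a constant.

**Decomposition.** As in sparse grid constructions, we pair high tensor orders with coarse partitions. Let $J=\max\{j:D^j\le m\}$, which is bounded because $D\ge n^\kappa$. Put $a_j=a_\lambda(mD^{-j})$, so that $a_0\le\dots\le a_J\le1$.

Choose piecewise polynomials $G_j$ on $\lceil(mD^{-j})^{1/d}\rceil^d$ cubes with $\|G-G_j\|_{L^\infty}\le C_0a_j$, taking $G_j=0$ when $a_j=1$. Set $\Delta_0=G-G_0$ and $\Delta_j=G_{j-1}-G_j$. Then $\|\Delta_j\|\le2C_0a_j$ and

$$e^G=e^{G_J}\sum_{l_0,\dots,l_J\ge0}\ \prod_{i=0}^J\frac{\Delta_i^{l_i}}{l_i!}.$$

Group the multi-indices by the first $j$ for which $l_0+\dots+l_j\le j+1$. Within such a group, the indices $l_{j+1},\dots,l_J$ are unrestricted, and summing over them turns $e^{G_J}$ into $e^{G_j}$. Thus

$$e^G=\sum_{j=0}^JP_j\,e^{G_j}+\Phi(\Delta_0,\dots,\Delta_J,G_J).\tag{9}$$

Here $P_j(u)$ is a polynomial in $\xi$ of degree at most $j+1$ and bounded norm. The remainder $\Phi$ collects the multi-indices with $l_0+\dots+l_j\ge j+2$ for every $j$.

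**The main terms.** By (8), truncating $e^{G_j}$ at degree $k_*=C\log n$ changes $\int P_je^{G_j}$ by $\mathcal O(1/n)$. As a function of $u$, the truncated series is piecewise polynomial of degree at most $\lceil\beta\rceil k_*$ on the $j$-th partition. So $P_j$ may be replaced by its $L^2$ projection onto such piecewise polynomials without changing the integral. This projection lies in a ball of constant radius in a space of dimension

$$\lesssim mD^{-j}\cdot k_*^d\cdot D^{j+1}\lesssim mD\log^dn.$$

The map $G_j$ lies in a supremum-norm ball of dimension $\lesssim mD$. By (8), the integral is Lipschitz in these two arguments with a bounded constant. Hence each main term has an $\mathcal O(1/n)$-net of log-cardinality $\lesssim mD\log^{d+1}n$.

**The remainder.** Put $a_{J+1}=1$. For a multi-index in $\Phi$, summation by parts gives

$$\prod_{j=0}^Ja_j^{l_j}=\prod_{j=0}^J\Big(\frac{a_j}{a_{j+1}}\Big)^{l_0+\dots+l_j}\le\prod_{j=0}^J\Big(\frac{a_j}{a_{j+1}}\Big)^{j+2}=a_0\prod_{j=0}^Ja_j.$$

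So $\Phi$ has size $\sqrt m\,B_\lambda(m)$ and rate $2C_0(J+2)$. By Lemma F.2, $\int\Phi\,\mathrm du$ is within $CB_\lambda(m)$ of an average of $\lceil m\rceil$ values of $\Phi$.

Termwise differentiation and (8) show that $\Phi$ is a Lipschitz function of its $J+2$ bounded arguments in $\mathbb R^D$. These averages therefore have an $\mathcal O(1/n)$-net of log-cardinality $\lesssim mD\log n$. Adding the nets for the terms of (9) proves the lemma. ∎

## C Proof of Theorem 3.8

The main step concerns a single level.

**Lemma C.1.** *Let $G:[0,1]^d\to\mathbb R^k$ be bounded, $V_i=G(U_i)+\sigma Z_i$, $\tau>0$ and $s^2=\sigma^2+\tau^2$. Let $p=\mu_G*\gamma_s$, and let $\mathcal Q$ be a finite set of densities $\nu*\gamma_s$ with compactly supported $\nu$. Put*

$$\Lambda(q)=\frac1n\sum_{i=1}^n\mathbb E_Z\log\frac qp(V_i+\tau Z),\qquad\Xi=\mathbb E\max_{q\in\mathcal Q}\Big\{\Lambda(q)+\frac{\mathsf h^2(p,q)}2\Big\}.$$

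*(i) We have $\Xi\le2\log|\mathcal Q|/n$.*

*(ii) If $[0,1]^d$ splits into $K'$ equal cubes on each of which $G$ has oscillation at most $As$, then*

$$\Xi\le\frac{2\sigma^2}{s^2}\cdot\frac{\log|\mathcal Q|}n+4\log\Big(1+\frac{e^{A^2}K'}n\Big).$$

**The basic inequality.** Since $r\ge n^{-1/2}$ and $B(\bar M)\le1/n$, we can choose $M\le\bar M$ with

$$B(M)\vee\varsigma\sqrt{MD/n}\le2r.\tag{10}$$

For the sliced schedule we may assume $s_*<1$, since otherwise $r\ge1$ and the claim is trivial. We then replace $M$ by $M\wedge K(s_*)$. This preserves (10), because $a(K(s_*))=s_*^\beta\le r_{\rm mass}$. It also ensures that $M<K$ and $M\le K(s_*)=ns_*^{2\beta-2}\le n$.

Let $\nu_0$ be the approximation of $\mu=\mu_{g^*}$ from Theorem 3.6. Let $\Xi_j(O)$ be the quantity in Lemma C.1 for $G=\Pi_jg^*$, $\tau=\tau_j$ and the projected family $\mathcal Q_M$.

By Proposition 2.1, the empirical loss of a level equals $-\Lambda$ up to a term that does not depend on $\nu$. Comparing $\widehat\nu$ with $\nu_0$ in (4), and using $0\le R\le1/n$, we obtain

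$$\frac12\,\mathbb E\sum_jw_j^2\mathsf h_j^2(\mu,\widehat\nu)\le\sum_jw_j^2\,\mathbb E_O\Big[\Xi_j(O)+\mathrm{KL}(\Pi_j\mu*\gamma_{s_j}\|\Pi_j\nu_0*\gamma_{s_j})\Big]+\frac1n.$$

Each weighted divergence is $\lesssim r^2$. For the plain schedule this is Theorem 3.6. For the sliced schedule it follows from (6) and $\mathbb E_O\|\Pi_jx\|^2=k_j\|x\|^2/D$. It remains to bound $w_j^2\mathbb E_O\Xi_j$.

**The plain schedule.** Under (S), Lemma C.1(ii) and (5) give

$$s_j^2\,\Xi_j\lessapprox\frac{\sigma^2MD}n+s_j^2\Big(\frac{K(s_j\wedge1)}n\wedge1\Big).$$

If $\beta\le1$, the last term is $\lesssim r_{\rm mass}^2$ by definition. If $\beta>1$, the same holds because $s\sqrt{K(s)/n}\le s^\beta$ for $s\ge s_*$, and $s_j\ge\sigma\ge s_*$. Under (C) we use $K'=1$, and the last term becomes $1/n$.

**The sliced schedule.** Fix $O$. The projected candidates come from a bounded set of piecewise polynomials in a space of dimension $\lesssim Mk_j$. They contain an $n^{-4}$-net, in the supremum norm, of log-cardinality $\lesssim Mk_j\log n$.

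Moving all atoms by $n^{-4}$ changes $\log q(y)$ by at most $Cn^{-4}s_j^{-2}(1+\|y\|)$, and changes $q$ by at most $n^{-4}/s_j$ in Hellinger distance. Since $s_j\ge1/n$, passing to this net changes $\Xi_j$ by $\mathcal O(1/n)$. There are three kinds of levels.

- If $\tau_j=1/n$, part (i) gives $w_j^2\Xi_j\lessapprox(\sigma^2+n^{-2})MD/n+1/n\lesssim r^2$.
- If $k_j=\lceil\log^2n\rceil$ and $w_j\le s_*$, part (i) gives $w_j^2\Xi_j\lessapprox s_*^2K(s_*)/n+1/n\lesssim r^2$.
- Suppose that $w_j>s_*$. Apply Lemma F.3 to an $n^{-2}$-net of the image of $g^*$, which has polynomial size by (5). On the good event, $\Pi_jg^*$ has oscillation $\lesssim s_j$ on cubes of side $K(w_j\wedge1)^{-1/d}$. Part (ii) gives
$$w_j^2\Xi_j\lessapprox\frac{\sigma^2MD}n+\frac{w_j^2K(w_j\wedge1)}n+\frac1n\lesssim r^2.$$
On the bad event, part (i) gives $\Xi_j\le n^C$, so its contribution is negligible.

Summing over the $\mathcal O(\log n)$ levels completes the proof. ∎

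### C.1 Proof of Lemma C.1

Put $\psi=\frac12\log(q/p)$ and $\mathsf h=\mathsf h(p,q)$. We use that $\mathbb E\max_qS_q\le\log|\mathcal Q|$ whenever $\mathbb Ee^{S_q}\le1$ for all $q$.

Part (i) is the argument of Barron and Cover [1991]. Jensen's inequality gives

$$\mathbb Ee^{n\Lambda(q)/2}\le\Big(\int\sqrt{pq}\Big)^n\le e^{-n\mathsf h^2/2}.$$

For part (ii), condition on $z_i=G(U_i)$. Inequality (13) with $\varrho=\sigma/s$ gives

$$\mathbb E\Big[\exp\Big\{\frac{s^2}{\sigma^2}\,\mathbb E_Z\psi(V_i+\tau Z)\Big\}\,\Big|\,z_i\Big]\le\big(\mathbb E_Ze^{\psi(z_i+sZ)}\big)^{s^2/\sigma^2}.$$

By conditional independence,

$$\mathbb E\max_q\Big\{\frac{\Lambda(q)}2-\frac1n\sum_i\log\mathbb E_Ze^{\psi(z_i+sZ)}\Big\}\le\frac{\sigma^2}{s^2}\cdot\frac{\log|\mathcal Q|}n.\tag{11}$$

For $\sigma=0$, (11) is Jensen's inequality.

Let $\phi_z$ be the density of $\mathcal N(z,s^2I)$. Put $p_n=\frac1n\sum_i\phi_{z_i}$ and $\chi^2=\int(p_n-p)^2/p$. Concavity of the logarithm and the Cauchy–Schwarz inequality give

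$$\frac1n\sum_i\log\mathbb E_Ze^{\psi(z_i+sZ)}\le\log\int\sqrt{q/p}\;p_n\le\log\Big(1-\frac{\mathsf h^2}2+\mathsf h\chi\Big).$$

After adding $\mathsf h^2/4$, the right-hand side is at most $\chi^2$, and also at most $\log(1+\chi^2)+1/2$. Hence it is at most $2\log(1+\chi^2)$, for every $q$.

It remains to bound $\mathbb E\chi^2$, which we do as in Goldfeld et al. [2020]. Let $p_Q$ be the average of $\phi_{G(u)}$ over the cube $Q$, so that $p\ge p_Q/K'$. We have $\int\phi_z^2/\phi_{z'}=e^{\|z-z'\|^2/s^2}$. By convexity of $1/x$,

$$n\,\mathbb E\chi^2\le\mathbb E\int\frac{\phi_{G(U)}^2}p\le\sum_Q\sup_{u\in Q}\int\frac{\phi_{G(u)}^2}{p_Q}\le K'e^{A^2}.$$

Together with (11) and Jensen's inequality, this proves (ii). ∎

## D Proof of the upper bound in Theorem 3.9

Summing errors over noise scales is a standard way to bound $W_1$ [Oko et al., 2023]. To avoid a factor $\sqrt D$, we compare decoded points rather than noisy ones.

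**Lemma D.1.** *For $g\in\mathcal G$ and $\nu\in\mathcal Q_M$,*

$$W_1(\mu_g*\gamma_{s_0},\nu*\gamma_{s_0})\lesssim\sqrt{\log n}\,\sum_{j=0}^Iw_j\,\mathsf h_j(\mu_g,\nu).$$

We have $W_2(\mathsf p^*,\mu_{g^*}*\gamma_{s_0})\le\sqrt D/n\le r$. The $W_1$ bound now follows from Lemma D.1, the Cauchy–Schwarz inequality, Theorem 3.8 and Proposition 3.5.

Under (C), put $p=\mu_{g^*}*\gamma_{s_0}$ and $q=\widehat\nu*\gamma_{s_0}$. Level zero of Theorem 3.8 gives $\mathbb E\mathsf h^2(p,q)\lessapprox r^2$, and convexity gives $\int p^2/q\lesssim1$. Considering $x\le n^2$ and $x>n^2$ separately, we have

$$x\log x-x+1\le C(\sqrt x-1)^2\log n+x^2/n.$$

Hence $\mathrm{KL}(p\|q)\lesssim\mathsf h^2(p,q)\log n+1/n$. Lemma F.4 and Proposition 3.5 give the $W_2$ bound. ∎

### D.1 Proof of Lemma D.1

Let $S$ be an $n^{-2}$-net of the union of the two supports, with $|S|\le n^C$. Draw $z$ from $\mu_g$ or from $\nu$. Put $X=z+s_0Z$ and $V_0=OX$. Obtain $V_{j+1}$ from $V_j$ by deleting coordinates or adding independent noise, as the schedule prescribes. Given $(z,O)$, we have $V_j\sim\mathcal N(\Pi_jz,s_j^2I)$.

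Let $c_j$ minimize $\|V_j-\Pi_jc\|$ over $c\in S$, and let $c_*\in S$ be nearest to $z$. Minimality gives

$$\|\Pi_j(c_j-c_*)\|^2\le2\langle V_j-\Pi_jc_*,\Pi_j(c_j-c_*)\rangle.$$

So $\|\Pi_j(c_j-c_*)\|\le2n^{-2}+2s_j\zeta$, where $\zeta$ is the largest absolute value of at most $|S|$ standard normal variables. Lemma F.3 yields

$$\mathbb E\|c_j-z\|^2\lesssim w_j^2\log n.$$

Let $f$ be $1$-Lipschitz and $F(x)=\mathbb Ef(x+s_0Z)$, normalized so that $F(0)=0$. Then $F$ is $1$-Lipschitz, and the Gaussian Poincaré inequality gives $\mathbb E(f(X)-F(z))^2\le s_0^2$. Write

$$f(X)=[f(X)-F(c_0)]+\sum_{j<I}[F(c_j)-F(c_{j+1})]+F(c_I).$$

Under either law of $z$, the $L^2$ norms of these terms are at most $C\sqrt{\log n}$ times $w_0$, $w_j$ and $w_I$, respectively. The terms are functions of $(O,V_0)$, $(O,V_j,V_{j+1})$ and $(O,V_I)$.

The transition from $V_j$ to $V_{j+1}$ does not depend on the law of $z$. So the two laws of $(O,V_j,V_{j+1})$ are at Hellinger distance $\mathsf h_j(\mu_g,\nu)$. Apply (2) to each term and take the supremum over $f$. ∎

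## E Proof of the lower bound in Theorem 3.9

We place independent copies of a local testing problem on well-separated parts of a surface.

**Building blocks.** Select a sufficiently large constant number of disjoint coordinate blocks, each of size $D_1\asymp D$, where $D_1$ is a power of $2^d$. Each block has an orthonormal Hadamard basis $e_1,\dots,e_{D_1}$. A *sign vector* is a vector in one block with entries $\pm D_1^{-1/2}$, so the $e_i$ are sign vectors.

Fix a smooth $\varphi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one on the *core* $[1/4,3/4]^d$. Let $\varphi_Q$ be its rescaling to a cube $Q$. Put $E(v)=\sum_{i\le d}v_ie_i$, with values in the first block.

Call a smooth map $G$ *$\lambda$-admissible* if it vanishes near the boundary of the cube, $\|G\|_{L^\infty}\le1/4$, and $G\in\mathcal H^\beta(\lambda/(4\sqrt D))$. A *block moment* of a map is the integral over $[0,1]^d$ of the tensor product of its components in some distinct blocks.

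**Lemma E.1.** *Let $0<s\le(\log n)^{-2}$ and $1\le K'\le K(s)\wedge\bar M$. There are a map $g_0\in\mathcal H^\beta(H/2)$ bounded by $1/2$, a regular partition into $K_1\in[2^{-d}K',K']$ cubes, and $K_2\approx K'$ "active" cubes among them, such that the following holds. On each active cube $Q$, in local coordinates,*

$$g_0=z_Q+s\alpha E(v),\qquad\text{and}\quad\|z_Q-z_{Q'}\|\ge s\log n\quad\text{for }Q\ne Q'.$$

*Here $0\le\alpha\le1/(4\sqrt d)$, and $\alpha\approx1$ if $K'=K(s)$.*

Under (C) we use instead $s=K'=K_1=K_2=1$, $g_0=0$ and $\alpha=0$.

**Lemma E.2.** *In this setting, let $s\ge\sigma$ and $\lambda=L/(sK'^\rho)$. Let $\{G_\theta\}_{\theta\in\Theta}$ be $\lambda$-admissible, with $|\Theta|\ge256$, and put $\bar G_\theta=\alpha E+G_\theta$. Suppose that one fixed block moment of the maps $\bar G_\theta$ takes values at pairwise distance at least $\epsilon\ge n^{-2}$. Suppose also that, for a sufficiently large constant $C_1$,*

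$$n\max_{\theta,\theta'}\mathrm{KL}\big(\mu_{\bar G_\theta}*\gamma_{\sigma/s}\,\|\,\mu_{\bar G_{\theta'}}*\gamma_{\sigma/s}\big)\le\frac{K'\log|\Theta|}{\log^{C_1}n}.\tag{12}$$

*Then the minimax $W_1$ risk is $\gtrapprox s\epsilon$.*

**Lemma E.3.** *Let $\lambda>0$, $1\le m\le\bar M$, $1/n\le\epsilon\le B_\lambda(m)$ and $0\le\alpha\le1/(4\sqrt d)$. There is a family of $\lambda$-admissible maps with $\log|\Theta|\gtrapprox mD$ such that the laws $\mu_{\bar G_\theta}$ have $\mathsf d$-diameter $\lesssim\epsilon$, while one block moment of the $\bar G_\theta$ takes values at pairwise distance $\gtrapprox\epsilon$.*

We apply Lemma E.2 to three families. Below, $C_2$ is a sufficiently large constant.

**Moving mass.** Assume (S). Since $r_{\rm mass}\ge n^{-1/2}$, its supremum is attained, up to logarithms, at some $s\in[\sigma\vee n^{-1/2},(\log n)^{-2}]$. Take $K'=K(s)$, so that $\lambda=s^{(\beta\vee1)-1}$. Put

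$$\delta=\frac{\lambda\wedge\sqrt{K(s)/n}}{\log^{C_2}n},\qquad G_\theta=\alpha\delta\theta\varphi\,e_1,\quad\theta=1,\dots,256,$$

with $e_1$ in the first block. Then $\bar G_\theta$ is $\alpha E$ composed with a diffeomorphism of the cube whose Jacobian is $1+\mathcal O(\delta)$. By data processing, the divergences in (12) are $\lesssim\delta^2$, even if $\sigma=0$. The first moments differ by $\gtrsim\alpha\delta$. So the risk is $\gtrapprox s\delta\approx r_{\rm mass}$.

**Choice of $M$.** It remains to treat $r_{\rm loc}$, and we may assume that $r_{\rm loc}\ge n^{-1/2}$. Put

$$M=1\vee\frac{nr_{\rm loc}^2}{2\varsigma^2D},\qquad r'=\varsigma\sqrt{MD/n}\asymp r_{\rm loc}.$$

Then $B(M)\ge r'$. For $M>1$ this follows from $r'<r_{\rm loc}$ and the definition of $r_{\rm loc}$. For $M=1$ it follows from $B(1)=1$. In particular, $M\le\bar M$.

**Shifts, when $M<K$.** Put $\delta=r'\log^{-C_2}n$, $s=\sigma\vee\delta$ and $K'=M$. We have $M\le K(\sigma)$. Also $\delta\le a(M)$ gives $M\le K(\delta)$, so Lemma E.1 applies.

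Take $G_\theta=c(\delta/s)\varphi\,\theta$, where $\theta$ ranges over at least $2^{D_1/8}$ sign vectors at pairwise distance at least $1/2$ (Lemma F.5). These maps are admissible because $\delta/s\le1\wedge\lambda$. The divergences are $\lesssim\delta^2/\sigma^2$, so (12) holds. The first moments differ by $\gtrsim\delta/s$, and the risk is $\gtrapprox\delta\approx r_{\rm loc}$.

**Details below the noise, when $M\ge K$.** Take $s=\varsigma$, $K'=K$, $m=M/K$ and $\epsilon=\sqrt{MD/n}\,\log^{-C_2}n$. By (7), $\epsilon\le B_\lambda(m)$. The family from Lemma E.3 satisfies (12) by Lemma B.1. So the risk is $\gtrapprox\varsigma\epsilon\approx r_{\rm loc}$. ∎

### E.1 Proof of Lemma E.1

Let $q_1$ and $q_0$ be the largest powers of two not exceeding $K'^{1/d}$ and $(\log n)^{2/(\beta\wedge1)}$, respectively. Put $K_1=q_1^d$. If $q_1<q_0$, take $g_0=0$, $\alpha=0$ and one active cube. This case does not occur for $K'=K(s)$.

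Otherwise, let $q=q_0$ if $\beta\le1$, and let $q$ be the largest power of two not exceeding $q_1\wedge s^{-1}$ if $\beta>1$. The amplitude $A=sq^{\beta\wedge1}$ satisfies

$$s\log^2n\lesssim A\le1,\qquad A\,(q_1/q)^\beta\lesssim L.$$

The last bound follows from $sq_1^\beta\le L$ when $\beta\le1$, and from $q_1/q\le2L^{1/\beta}$ when $\beta>1$.

Split $[0,1]^d$ into $(q_1/q)^d$ coarse cubes. Assign to them sign vectors $\omega$ in the second block, at pairwise distance at least $1/2$. On each coarse cube, in its local coordinates $x$, put

$$g_0=cA\,\varphi(x)\,(E(x)+\omega).$$

For small $c$, this map has the required bounds. On the cubes of side $1/q_1$ inside the cores, it has the stated affine form with $\alpha=cq^{(\beta\wedge1)-1}\approx1$.

In each core, declare active a maximal sublattice of these cubes with spacing $\lceil\alpha^{-1}\log n\rceil$. This keeps a fraction $\approx1$ of all cubes. The spacing separates the points $z_Q$ within one core, and the vectors $\omega$ separate different cores. ∎

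### E.2 Proof of Lemma E.2

By Lemma F.5, there are at least $|\Theta|^{K_2/4}$ words $\boldsymbol\theta=(\theta_Q)$ that differ pairwise on at least half of the active cubes. Let $g_{\boldsymbol\theta}$ be $g_0$ plus $sG_{\theta_Q}$, in local coordinates, on each active cube. The choice of $\lambda$ ensures that $g_{\boldsymbol\theta}\in\mathcal G$. By convexity and (12), the divergence condition of Fano's inequality holds. It remains to separate the laws in $W_1$.

Fix two words. For each active $Q$, let $S_Q$ be the normalized difference of their block moments, or zero if the letters agree. Let $k$ be the order of the block moment. Define

$$F_Q(x)=\langle S_Q,\xi^{(1)}\otimes\dots\otimes\xi^{(k)}\rangle,\qquad\xi=(x-z_Q)/s,$$

where the $\xi^{(i)}$ are the relevant blocks of $\xi$. Put $A=\log^{k+1}n$. Let $\Omega_Q$ be the set of $x$ such that

- $\langle x-z_Q,z_{Q'}-z_Q\rangle\le\|z_{Q'}-z_Q\|^2/3$ for every other active $Q'$;
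- $F_Q$ and all its derivative tensors in $\xi$ have norm at most $A$ at $x$.

Given $U=u\in Q$, an observation has $\xi=\bar G_{\theta_Q}(v)+(\sigma/s)Z$. The first condition fails with probability at most $n^Ce^{-c\log^2n}$. The blocks of $\xi$ are independent, with second-moment matrices of operator norm at most $2$. Each derivative tensor consists of boundedly many partial contractions of $S_Q$ with these blocks, so it has bounded $L^2$ norm. Lemma F.1 and Markov's inequality at order $\log n$ control the second condition. Altogether, the observation lies in $\Omega_Q$ with probability at least $1-n^{-4}$.

Define $F=F_Q$ on $\Omega_Q$. Distinct sets $\Omega_Q$ are more than $s$ apart. Using Taylor's formula for points within distance $s$, and $|F|\le A$ otherwise, we see that $F$ is $2A/s$-Lipschitz. Extend it to $\mathbb R^D$ with the same Lipschitz constant and the same bound.

Outside the active cubes, the two generators agree. On an active cube, the means of $F_Q$ differ by the distance between the block moments. Hence

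$$\frac{2A}s\,W_1\big(\mu_{g_{\boldsymbol\theta}}*\gamma_\sigma,\ \mu_{g_{\boldsymbol\theta'}}*\gamma_\sigma\big)\ge\frac{K_2}{2K_1}\,\epsilon-CAn^{-3}.$$

Here the error term uses Hölder's inequality and $\|F_Q\|_{L^4}\lesssim1$. Fano's inequality finishes the proof. ∎

### E.3 Proof of Lemma E.3

Let $J=\max\{j:D^j\le m\}$. Replace $m$ by $m\wedge D^{J+1}\log^{-d-3}n$. This preserves $J$, changes $m$ by at most a logarithmic factor, and does not decrease $B_\lambda(m)$. Next, decrease $\lambda$ until $B_\lambda(m)=\epsilon$, which is possible by continuity.

**Addresses.** Let $m_0$ be the smallest power of $2^d$ that is at least $m\log^{d+2}n$, and put $m_j=m_0D_1^{-j}$. Then $1\le m_J\le D_1$ and $m_j\approx mD^{-j}$.

Let $\mathcal P_j$ be the dyadic partition into $m_j$ cubes. Give each cube a label $\iota(Q)\le D_1$ that distinguishes it from the other cubes with the same parent in $\mathcal P_{j+1}$. The cubes of $\mathcal P_J$ receive distinct labels. Call $Q\in\mathcal P_0$ *good* if, for every $j<J$, its ancestor in $\mathcal P_j$ lies in the core of its ancestor in $\mathcal P_{j+1}$. A fraction $2^{-dJ}$ of the cubes is good.

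Put $a_j=a_\lambda(m_j)$. In $J+2$ blocks other than the first two, let $G_\theta$ have the components

$$ca_j\sum_{Q\in\mathcal P_j}\varphi_Q\,e_{\iota(Q)}\quad(0\le j\le J),\qquad ca_0\sum_{Q\text{ good}}\varphi_Q\,\theta_Q,$$

where the $\theta_Q$ are sign vectors. Since $a_j\le1$ and $a_jm_j^\rho\le\lambda$, these maps are $\lambda$-admissible for small $c$.

**Separation.** Let $Q_j$ be the ancestor of $Q$ in $\mathcal P_j$. The block moment over these $J+2$ blocks equals

$$c^{J+2}a_0\prod_{j=0}^Ja_j\ \sum_{Q\text{ good}}\Big(\int\varphi_Q^2\Big)\,e_{\iota(Q_0)}\otimes\dots\otimes e_{\iota(Q_J)}\otimes\theta_Q.$$

Different cubes have different sequences of labels, so the summands are orthogonal. Also $\int\varphi_Q^2\asymp1/m_0$. Lemma F.5 provides $e^{cm_0D}$ choices of $\theta$ with $\sum_Q\|\theta_Q-\theta'_Q\|^2\gtrsim m_0$ for all pairs. Their block moments are at pairwise distance

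$$\gtrsim m_0^{-1/2}a_0\prod_{j=0}^Ja_j\approx B_\lambda(m)=\epsilon.$$

**Closeness.** We pass from global to local entropy, as in Yang and Barron [1999]. All maps $\bar G_\theta$ lie in $\mathcal A(\lambda)$, since adding an affine map does not affect polynomial approximation. By Lemma B.2, their laws are covered by $\exp(CmD\log^{d+1}n)$ sets of $\mathsf d$-diameter $\lesssim\epsilon$. Since $m_0\ge m\log^{d+2}n$, one of these sets contains at least $e^{mD}$ of them. We take this subfamily as $\Theta$. ∎

## F Tools from probability theory

**Lemma F.1** (hypercontractivity, Nelson [1973]). *Let $\mathsf T_\varrho f(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}Z)$ with $0<\varrho\le1$. Under $\gamma_1$, we have $\|\mathsf T_\varrho f\|_q\le\|f\|_p$ for $p>1$ and $q=1+(p-1)/\varrho^2$. In particular, a vector-valued polynomial of degree $k$ satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.*

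Apply the lemma to $f=e^{\psi/p}$, use $e^{\mathsf T_\varrho\psi/p}\le\mathsf T_\varrho f$, and let $p\to\infty$. This gives the well-known exponential form

$$\mathbb E\exp\{\varrho^{-2}\,\mathsf T_\varrho\psi(Z)\}\le\big(\mathbb Ee^{\psi(Z)}\big)^{1/\varrho^2}.\tag{13}$$

**Lemma F.2** (Maurey's argument). *If a random element of a Hilbert space has norm at most $A$, then its mean is within $A/\sqrt m$ of an average of $m$ of its values.*

This follows by computing the variance of the average of $m$ independent copies.

**Lemma F.3** (random projections, Dasgupta and Gupta [2003]). *Let $S\subset\mathbb R^D$ be finite, and let $\Pi$ consist of $k$ rows of a Haar orthogonal matrix. With probability at least $1-2|S|^2e^{-ck}$, the map $\sqrt{D/k}\,\Pi$ changes all distances in $S$ by a factor in $[1/2,2]$.*

**Lemma F.4** (Chen et al. [2021], with Otto and Villani [2000]). *Let $\nu$ be supported in $\mathcal B(0,A)$ and $1/A\le s\le A$. Then every distribution $p$ satisfies $W_2^2(p,\nu*\gamma_s)\le C(A)\,\mathrm{KL}(p\|\nu*\gamma_s)$, with $C(A)$ independent of the dimension.*

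**Lemma F.5** (codes and Fano's inequality; see Tsybakov [2009]).

*(i) For $l\ge8$, there are at least $2^{l/8}$ binary words of length $l$ at pairwise Hamming distance at least $l/8$.*

*(ii) Over an alphabet of size $A\ge256$, there are at least $A^{l/4}$ words of length $l\ge1$ at pairwise distance at least $l/2$.*

*(iii) Suppose that $m\ge4$ distributions are pairwise $2\delta$-separated in a metric, and that their pairwise KL divergences are at most $(\log m)/(4n)$. Then every estimator based on $n$ samples has maximal risk at least $\delta/4$.*

Part (ii) follows by greedy selection, since a Hamming ball of radius $l/2$ contains at most $2^lA^{l/2}$ words.
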